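# The Computational Complexity of Optimism in the Adaptive Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem that optimistic algorithms for adaptive Linear Quadratic (LQ) control solve at every update: find the model of smallest optimal cost in a confidence ellipsoid. We prove that solving it to inverse-polynomial accuracy is NP-hard in the worst case. This holds with one input, under the stability assumptions of the original regret analysis, and even if the ellipsoid may be enlarged by any prescribed polynomial factor. Without the stability assumptions, the smallest cost is NP-hard to approximate within $2^{n^c}$ for every constant $c$, where $n$ is the state dimension. The same bound holds for the distance from a matrix to the nearest stable matrix. On the positive side, suppose that the ellipsoid has a small radius $r$ and a well-conditioned center with an invertible state matrix. Then an optimistic model can be found in polynomial time after an enlargement by $1+O(r)$. Up to polynomial factors, this excess over one is the smallest possible unless P = NP.

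## 1. Introduction

We study the computation behind optimistic adaptive control. A learner facing an unknown LQ system keeps a confidence ellipsoid for the model, picks the member with the smallest optimal average cost, and applies that member's controller. Building on Campi and Kumar (1998), Abbasi-Yadkori and Szepesvári (2011) proved that this rule has regret $\tilde O(\sqrt T)$. They left the minimization, which we call the *optimistic step*, to an oracle. The step is nonconvex and widely regarded as intractable (see, e.g., Chen and Hazan, 2021), but we know of neither a hardness proof nor a polynomial-time algorithm.

Hardness of the exact step would not settle the matter, because regret analyses tolerate a somewhat larger ellipsoid. We therefore allow enlargement, and prove three things.

- Under the original assumptions, and for arbitrarily small ellipsoids, the step is NP-hard with any prescribed enlargement (Theorem 1).
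- If the radius $r$ is small, the center is well conditioned and its state matrix is invertible, there is a threshold. Enlargement by $1+r\cdot\mathrm{poly}$ makes the step easy, while enlargement by $1+r/\mathrm{poly}$ leaves it NP-hard (Theorems 2 and 3).
- For general balls, it is NP-hard to find even a model of moderate cost. The reason is that the nearest stable matrix problem is inapproximable (Theorems 5 and 6).

Much work has gone into avoiding the optimistic step. Given a good initial estimate, Cohen et al. (2019), Abeille and Lazaric (2020) and Bartos et al. (2026) replace it by relaxations or cost bonuses. Given a stabilizing controller, Mania et al. (2019) and Simchowitz and Foster (2020) use certainty equivalence with injected noise. These methods are efficient and have regret $\tilde O(\sqrt T)$, but they do not return an optimistic member of the ellipsoid. Our results concern selecting such a member. They do not say that low regret is hard to achieve.

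In linear bandits the optimistic step is NP-hard when the actions form a polytope (Dani et al., 2008) and tractable when they form an ellipsoid (Zhang et al., 2025). In LQ control the actions are unconstrained, so hardness has to come from the dynamics.

The nearest stable matrix problem has been attacked by local methods (Orbandexivry et al., 2013; Gillis and Sharma, 2017; Noferini and Poloni, 2021). To our knowledge its complexity was open. The closest hardness results restrict the perturbation by entrywise intervals (Blondel and Tsitsiklis, 1997) or by an output feedback structure (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026; Liu, 2026). Our reduction passes through single-input output feedback, whose hardness is due to Liu (2026). We build the robust version we need directly. The new ingredient is a change of basis that makes an unstructured perturbation act as an output feedback.

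## 2. Notation and conventions

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $V\succ0$, let $\|\Delta\|_V^2=\operatorname{tr}(\Delta V\Delta^\top)$. A matrix is *Schur stable* if its eigenvalues lie in the open unit disc, and *Hurwitz stable* if they lie in the open left half-plane. Inputs to algorithms are rational and written in binary.

In the proofs, $O(x)$ denotes a quantity of norm at most $\kappa^a x$, and $1/O(1)$ a number that is at least $\kappa^{-a}$. Here $\kappa$ is defined in Assumption A2 and $a$ is an absolute constant. The absolute constant $c$ of each theorem is chosen last, and hidden exponents do not depend on it. Symbols introduced in a construction are local to it.

## 3. The Linear Quadratic Problem

A model $\Theta=(A,B)\in\mathbb R^{n\times(n+d)}$ describes the system
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
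where $Q,R\succ0$ and the noise is a martingale difference sequence with identity covariance. For stabilizable $\Theta$, let $P(\Theta)$ be the stabilizing solution of the Riccati equation
$$x^\top Px=\min_u\left\{x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)\right\},$$
and let $u=K(\Theta)x$ be the minimizer. The optimal average cost is $J(\Theta)=\operatorname{tr}P(\Theta)$. For other models, $J(\Theta)=\infty$.

For Schur stable $L$, put $\Sigma(L)=\sum_{j\ge0}L^j(L^j)^\top$. A stabilizing gain $K$ has cost
$$J(\Theta,K)=\operatorname{tr}\big(\Sigma(A+BK)(Q+K^\top RK)\big)\ge J(\Theta).$$

An *instance* of the optimistic step consists of $Q$, $R$, a center $\hat\Theta=(\hat A,\hat B)$ and a matrix $V\succ0$. It defines the ellipsoids
$$\mathcal E_s=\{\hat\Theta+\Delta:\|\Delta\|_V\le s\},\qquad \Delta=(\Delta_A,\Delta_B).$$
The confidence set is $\mathcal E_1$, and its *radius* is $\lambda_{\min}(V)^{-1/2}$. We call a model $\tilde\Theta$ **$(s,\eta)$-optimistic** if
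$$\tilde\Theta\in\mathcal E_s\qquad\text{and}\qquad J(\tilde\Theta)\le\inf_{\mathcal E_1}J+\eta .$$
At time $t$, Abbasi-Yadkori and Szepesvári (2011) ask for $s=1$ and $\eta=1/\sqrt t$, after intersecting the ellipsoid with a known set $\mathcal S$.

### 3.1. Assumptions

The first assumption collects the conditions that the original analysis places on $\mathcal S$. Observability is automatic since $Q\succ0$.

**Assumption A1** The set is bounded, its members are controllable, and over this set $\sup\|A+BK(\Theta)\|<1$ and $\sup\|K(\Theta)\|<\infty$.

The second assumption quantifies the conditioning of an instance.

**Assumption A2** The center is stabilizable, and $\kappa\ge2$ is an upper bound on $n$, $d$ and the norms of $\hat\Theta$, $Q$, $Q^{-1}$, $R$, $R^{-1}$ and $P(\hat\Theta)$.

Each result says which assumptions it involves.

### 3.2. Thin ellipsoids

Let $d=1$, fix a gain $K_0$ with $\|K_0\|\le1$, and let $0<r\le1/2$. Data collected under $u=K_0x$ cannot distinguish the models
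$$\Theta_\delta=\hat\Theta+(-\delta K_0,\ \delta),\qquad \delta\in\mathbb R^n .$$
Let $\mathcal D_r=\{\Theta_\delta:\|\delta\|\le r\}$. Two of our reductions use the ellipsoid
$$\|\Delta\|_V^2=r^{-2}\|\Delta_B\|^2+r^{-14}\|\Delta_A+\Delta_BK_0\|_F^2 .\tag{1}$$
Its radius lies in $[r,2r]$. Moreover, $\mathcal D_r\subset\mathcal E_1$, and every point of $\mathcal E_s$ is within $sr^7$ of $\mathcal D_{sr}$.

### 3.3. The design of the algorithm

At the center, write
$$\hat J=J(\hat\Theta),\quad P=P(\hat\Theta),\quad K=K(\hat\Theta),\quad L=\hat A+\hat BK,\quad \Sigma=\Sigma(L),\quad H=R+\hat B^\top P\hat B.$$
Algorithm 1 replaces $J(\hat\Theta+\Delta)-\hat J$ by the concave quadratic
$$m(\Delta)=2\operatorname{tr}\big(PL\Sigma(\Delta_A+\Delta_BK)^\top\big)-\operatorname{tr}\big(H^{-1}\Delta_B^\top PL\Sigma L^\top P\Delta_B\big).$$
Minimizing a quadratic over an ellipsoid is a trust-region problem, which is tractable (Appendix A).

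> **Inputs:** $Q,R,\hat\Theta,V$ and $s\in(1,2]$.
> Compute $P,K,L,\Sigma,H$ and set $\varepsilon=(s-1)/20$.
> Find $\tilde\Delta$ with $\|\tilde\Delta\|_V\le s$ and $m(\tilde\Delta)\le(1-\varepsilon)\min_{\|\Delta\|_V\le s}m(\Delta)$.
> Return $\tilde\Theta=\hat\Theta+\tilde\Delta$.

Algorithm 1: The optimistic step with enlargement $s$

## 4. Analysis

We state the results first and then prove them. An instance of *positive 1-in-3 SAT* is a set of triples of $N\ge3$ Boolean variables. It is satisfiable if some assignment makes exactly one variable of each triple true. Deciding this is NP-complete (Schaefer, 1978).

**Theorem 1** *Given an instance of positive 1-in-3 SAT, an integer $M\ge1$ and a rational $0<r\le N^{-c}/M$, one can construct in polynomial time a single-input instance with radius in $[r,2r]$ such that:*

*(i) A2 holds with $\kappa\le N^c$, and the controllable members of $\mathcal E_M$ satisfy A1;*

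*(ii) satisfiability can be decided in polynomial time from any $(M,r^6)$-optimistic model.*

For polynomial $M$, the tolerance $r^6$ can be inverse polynomial. Controllable models are dense and $J$ is continuous on $\mathcal E_M$, so restricting to them does not change the infimum.

The state matrix $\hat A$ in Theorem 1 is singular. The next two results describe the invertible case.

**Theorem 2** *Assume A2 and $\|\hat A^{-1}\|\le\kappa$, and let $r$ be the radius. If $1+\kappa^cr\le s\le2$, then Algorithm 1 returns an $(s,0)$-optimistic model in time polynomial in $\kappa$ and the input length.*

**Theorem 3** *Given a graph on $N\ge3$ vertices and a rational $0<r\le N^{-c}$, one can construct in polynomial time a single-input instance with radius in $[r,2r]$ such that:*

*(i) A2 holds with $\kappa\le N^c$, $\|\hat A^{-1}\|\le2$, and $\mathcal E_2$ satisfies A1;*

*(ii) the clique number can be computed in polynomial time from any $(1+N^{-c}r,\ r^3/20)$-optimistic model.*

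Hard confidence sets also arise from data.

**Corollary 4** *Let $\mathcal S$ be a Frobenius ball that satisfies A1 and contains the true system. Run that system for $t$ steps under its own optimal gain, with independent uniform $\pm1$ noise coordinates. Let $\mathcal C_t$ be the resulting confidence set of Abbasi-Yadkori and Szepesvári (2011, Theorem 1). Suppose that, for all such problems, a polynomial-time algorithm finds with probability at least $9/10$ a model in $\mathcal C_t\cap\mathcal S$ whose cost is within $1/\sqrt t$ of the infimum over that set. Then NP ⊆ BPP.*

The last two results drop A1 and A2.

**Theorem 5** *Fix either notion of stability. Given a 3-CNF formula and an integer $M\ge1$, one can construct in polynomial time a rational $n\times n$ matrix $A$ and a rational $r>0$ such that:*

*(i) if the formula is satisfiable, then $A+E$ is stable for some real $E$ with $\|E\|_F\le r$;*

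*(ii) otherwise, $A+E$ has an eigenvalue outside the closed stability region for every complex $E$ with $\|E\|\le Mr$.*

*The dimension $n$ is linear in the number of variables and clauses and does not depend on $M$. All numerators and denominators are at most $(Mn)^c$.*

Thus, for every constant $a$, the distance to stability is NP-hard to approximate within $2^{n^a}$, and strongly NP-hard to approximate within $n^a$. This covers the spectral and Frobenius norms, and real and complex perturbations.

**Theorem 6** *From the same input one can construct in polynomial time a number $J_0\le(Mn)^c$ and a single-input instance, with $Q=I$ and $\mathcal E_1$ a Frobenius ball, such that:*

*(i) if the formula is satisfiable, then $\inf_{\mathcal E_1}J\le J_0$;*

*(ii) a satisfying assignment can be read off from any model in $\mathcal E_M$ of cost at most $MJ_0$.*

**Remark 7** *Theorem 6 also applies to methods that only need a plausible model of bounded cost, as in the admissible sets used for Thompson sampling (Abeille and Lazaric, 2018). All our hardness results are worst-case. The stability margins in Theorems 1 and 3 are inverse polynomial rather than constant. The data in Corollary 4 come from a fixed gain rather than from a run of the optimistic algorithm.*

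### 4.1. Local estimates

The estimates in this subsection are standard in form (Fazel et al., 2018; Mania et al., 2019).

**Lemma 8** *Assume A2. There is an absolute constant $c_1$ such that $P(\cdot)$, $K(\cdot)$ and $J$ are $O(1)$-Lipschitz within distance $\kappa^{-c_1}$ of $\hat\Theta$. There they can be computed to accuracy $\eta$ in time polynomial in $\kappa$, $\log(1/\eta)$ and the input length. Within distance $\kappa^{-c_1}$ of $L$, all matrices are Schur stable and $\Sigma(\cdot)$ has $O(1)$ first and second derivatives.*

**Proof** We have $L^\top PL\preceq P-Q\preceq(1-\kappa^{-2})P$. So every matrix within $\kappa^{-3}/4$ of $L$ contracts the norm $\|P^{1/2}x\|$ by the factor $1-\kappa^{-2}/4$. Termwise differentiation gives the claim about $\Sigma(\cdot)$.

Likewise, the gain $K$ applied to a nearby model $\Theta$ has cost matrix $P+O(\|\Theta-\hat\Theta\|)$, and this matrix dominates $P(\Theta)$. Hence $P(\Theta)$ and $K(\Theta)$ are $O(1)$. The same argument, started from $\Theta$, gives $P(\Theta')\preceq P(\Theta)+O(\|\Theta'-\Theta\|)I$ for any two nearby models. By symmetry $P(\cdot)$ is Lipschitz, and therefore so are $K(\cdot)$ and $J$.

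The value matrix $P_t$ of the $t$-step problem can be computed exactly by linear algebra. If $P_t\succeq\theta P(\Theta)$ with $\theta\in[0,1]$, then $P_{t+1}\succeq\theta P(\Theta)+(1-\theta)Q$. Since $Q\succeq P(\Theta)/O(1)$ and $P_t\preceq P(\Theta)$, the sequence converges geometrically at rate $1-1/O(1)$. ■

For a change $G$ of the gain, put
$$Z_G=\begin{pmatrix}I\\K+G\end{pmatrix},\qquad E=\Delta Z_G,\qquad F(\Delta,G)=J(\hat\Theta+\Delta,K+G)-\hat J .$$

**Lemma 9** *If $L'=L+\hat BG+E$ is Schur stable and $\Sigma'=\Sigma(L')$, then*
$$F(\Delta,G)=\operatorname{tr}\Big(\Sigma'\big[G^\top HG+2E^\top P(L+\hat BG)+E^\top PE\big]\Big).$$

**Proof** Since $\Sigma'-L'\Sigma'L'^\top=I$, we have $\hat J=\operatorname{tr}(\Sigma'(P-L'^\top PL'))$. Subtract this from $J(\hat\Theta+\Delta,K+G)$, and use the Riccati equation in the form
$$Q+(K+G)^\top R(K+G)+(L+\hat BG)^\top P(L+\hat BG)-P=G^\top HG.\qquad■$$

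### 4.2. Hardness with arbitrary enlargement

We encode the formula by homogeneous linear and quadratic equations. We then choose $Q$ so that $J(\Theta_\delta)$ measures their violation.

The state has one isolated coordinate, with unit vector $e$, and for each variable $i\le N$ a chain of coordinates $(i,0),\dots,(i,i+2)$. Let $\rho=1-1/(N+2)$. Define $L$ by $Le_{i,l}=\rho e_{i,l+1}$ for $l<i+2$ and $Le_{i,i+2}=Le=0$. Then $L$ is nilpotent and $L^\top e=0$. The matrix $X=\Sigma(L)-I$ is diagonal, and $Xe=0$.

For a vector $y$, call $k_i=y_{i,1}$ and $k_i'=y_{i,i+2}$ its *active* coordinates, and put $k_0=k_1+k_1'$. Let $C$ be the integer matrix whose rows express these equations:

- each inactive coordinate is zero;
- $k_i+k_i'=k_0$ for each $i$;
- $k_i+k_j+k_l=k_0$ for each triple $\{i,j,l\}$.

If the inactive coordinates vanish, then
$$y^\top L^{i+1}Xy=\rho^{i+3}k_ik_i'\qquad(1\le i\le N),\tag{2}$$
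and $y^\top L^jXy=0$ for every other $j\ge1$. Note that $\rho^{i+3}\ge1/5$. In this subsection $\kappa$ is a fixed power of $N$.

**Lemma 10** *If the formula is satisfiable, some $y\ne0$ has $Cy=0$ and $y^\top L^jXy=0$ for all $j\ge1$. Otherwise, every unit vector $y$ has $\|Cy\|+\max_{j\ge2}|y^\top L^jXy|\ge1/O(1)$.*

**Proof** For the first claim, let $(k_i)$ be a satisfying assignment and take $k_i'=1-k_i$.

For the second, suppose the stated sum is $\zeta\le1$. By (2), $k_ik_i'=O(\zeta)$, and also $k_i+k_i'=k_0+O(\zeta)$. So one of $k_i,k_i'$ is $O(\sqrt\zeta)$ and the other is $k_0+O(\sqrt\zeta)$. If $\zeta$ is below a small enough inverse power of $N$, then $\|y\|=1$ forces $|k_0|\ge1/O(1)$. Rounding the ratios $k_i/k_0$ then gives a satisfying assignment. ■

Set $\tau=1/(2\|C\|_F^2)$ and $\theta=1-r^3$, and define
$$\bar P=(X+\tau C^\top C)^{-1},\qquad Q=\bar P-L^\top\bar PL-\theta^2ee^\top,\qquad R=1.$$
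The instance has center $\hat\Theta=(L,0)$ and the ellipsoid (1) with $K_0=-\theta e^\top$.

We check that $Q$ is well conditioned. Let $Y=X+\tau C^\top C$. Since $X=LXL^\top+LL^\top$ and $\|\tau C^\top C\|\le1/2$,
$$Y-LYL^\top\succeq\tfrac12LL^\top+\tau C^\top C\succeq\tau I.$$
The last step holds because $LL^\top$ equals $\rho^2$ on the active coordinates, while $C^\top C$ dominates the projection on the inactive ones. Thus $Y$ and $Y^{-1}$ are $O(1)$, and $\|Y^{-1/2}LY^{1/2}\|\le1-1/O(1)$. It follows that $\bar P-L^\top\bar PL\succeq I/O(1)$. This matrix has $e$ as an eigenvector with eigenvalue $1/\tau\ge2$, so $Q\succeq I/O(1)$.

On every $\Theta_\delta$, the gain $K_0$ has closed loop $L$ and cost matrix $\bar P$. Hence $Q\preceq P(\Theta_\delta)\preceq\bar P$.

**Lemma 11** *For any $\delta$, let $D=\bar P-P(\Theta_\delta)$, $y=P(\Theta_\delta)\delta$, $\pi=\delta^\top y$ and $h=L^\top y-\theta e$. Then*
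$$D=\frac1{1+\pi}\sum_{j\ge0}(L^j)^\top hh^\top L^j,\tag{3}$$
$$(1+\pi)\big(J(\Theta_\delta)-\hat J\big)=-(1-\theta^2)\pi+\delta^\top(D-D\bar P^{-1}D)\delta+\tau\|Cy\|^2.\tag{4}$$

**Proof** Write $P'=P(\Theta_\delta)$ and substitute $v=u+\theta e^\top x$. The Riccati equation becomes
$$x^\top P'x=x^\top(Q+\theta^2ee^\top+L^\top P'L)x+\min_v\{(1+\pi)v^2+2v\,h^\top x\}.$$
This is equivalent to $D=L^\top DL+hh^\top/(1+\pi)$, which is (3). Taking traces,
$$\operatorname{tr}D=\frac{h^\top(I+X)h}{1+\pi}=\frac{y^\top Xy+\theta^2}{1+\pi}.$$
At $\delta=0$ this equals $\theta^2$. Therefore $(1+\pi)(J(\Theta_\delta)-\hat J)=\theta^2\pi-y^\top Xy$. Finally, $y^\top Xy=y^\top\bar P^{-1}y-\tau\|Cy\|^2$ and $\pi-y^\top\bar P^{-1}y=\delta^\top(D-D\bar P^{-1}D)\delta$. ■

**Proof** [Proof of Theorem 1] We have verified A2. By Lemma 8, every model in $\mathcal E_M$ has gain $O(Mr)$ and closed loop $L+O(Mr)$. Since $\|L\|=\rho$ and $Mr\le N^{-c}$, part (i) follows.

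Suppose the formula is satisfiable. Take $y$ from Lemma 10, scaled so that $\delta=Xy=\bar P^{-1}y$ has norm $r$. Define $\pi$ and $h$ from this $y$, and define $D$ by (3). Then $h^\top L^j\delta=0$ for all $j\ge0$. So $D\delta=0$ and $(\bar P-D)\delta=y$, which shows that $\bar P-D$ solves the Riccati equation. Its closed loop $L-\delta h^\top/(1+\pi)$ has the same characteristic polynomial as $L$, so it is the stabilizing solution. By (4),
$$\inf_{\mathcal E_1}J\le\hat J-\frac{(1-\theta^2)\pi}{1+\pi}\le\hat J-\frac{r^5}{O(1)}.\tag{5}$$

Suppose the formula is unsatisfiable. Consider $\delta$ with $0<\|\delta\|\le1$ and $J(\Theta_\delta)<\hat J$, and put $\zeta=r^{3/2}/\|\delta\|$. From $0\preceq D\preceq\bar P-Q\preceq(1-1/O(1))\bar P$ we get $D-D\bar P^{-1}D\succeq D/O(1)$. So (4) gives
$$\delta^\top D\delta+\|Cy\|^2=O(r^3\|\delta\|^2)=O(\zeta^2\|\delta\|^4).$$
Thus $D\delta$ and $Cy$ are $O(\zeta\|\delta\|^2)$. By (3), so is $y^\top L^j\delta=h^\top L^{j-1}\delta$ for $j\ge2$. Furthermore,
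$$\delta=\bar P^{-1}(y+D\delta)=Xy+O(\zeta\|\delta\|^2),$$
so $y^\top L^jXy=O(\zeta\|\delta\|^2)$ for $j\ge2$.

Since $\|y\|\ge\|\delta\|/O(1)$, Lemma 10 applied to $y/\|y\|$ yields $\zeta\ge1/O(1)$. This means $\|\delta\|^2=O(r^3)$, and (4) gives $J(\Theta_\delta)\ge\hat J-O(r^6)$. Every point of $\mathcal E_M$ is within $Mr^7\le r^6$ of $\mathcal D_{Mr}$, so by Lemma 8,
$$\inf_{\mathcal E_M}J\ge\hat J-O(r^6).\tag{6}$$
For large $c$, the bounds (5) and (6) are more than $3r^6$ apart. Evaluating $J$ at an $(M,r^6)$-optimistic model tells us which one holds. ■

### 4.3. Bounding the error of Algorithm 1

An additive Taylor bound is not enough here, since $J$ may vary very little over a thin ellipsoid. Invertibility gives a relative bound.

**Proof** [Proof of Theorem 2] Define
$$a(G)=\operatorname{tr}(\Sigma G^\top HG),\qquad w(G)=2\|PL\Sigma Z_G^\top V^{-1/2}\|_F,$$
$$F_0(\Delta,G)=a(G)+2\operatorname{tr}(PL\Sigma Z_G^\top\Delta^\top).$$
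Minimizing $F_0$ over $G$ gives $m(\Delta)$, attained at $G=-H^{-1}\Delta_B^\top PL$. Minimizing it over $\|\Delta\|_V\le s$ gives $a(G)-sw(G)$. Hence
$$\psi(s):=-\min_{\|\Delta\|_V\le s}m(\Delta)=\max_G\{sw(G)-a(G)\}.$$
Write $m=\ell-q$, with $\ell$ linear and $q\ge0$ a quadratic form. Then $\psi(s)=\max_{\|\Delta\|_V\le1}\{s|\ell(\Delta)|+s^2q(\Delta)\}$, so
$$t\psi(s)\le\psi(ts)\le t^2\psi(s)\qquad(t\ge1).\tag{7}$$

Let $\|\Delta\|_V\le2$ and $G=O(r)$. Lemmas 8 and 9 give $|F-F_0|\le O(r)(\|G\|_F^2+\|E\|_F)$. We have $\|G\|_F^2\le\kappa a(G)$. Since $L=(I+\hat BR^{-1}\hat B^\top P)^{-1}\hat A$, we also have $(PL\Sigma)^{-1}=O(1)$, and therefore
$$\|E\|_F\le2\|V^{-1/2}Z_G\|_F=O(w(G)).$$
As $\varepsilon\ge\kappa^cr/20$, for large $c$ we obtain
$$|F(\Delta,G)-F_0(\Delta,G)|\le\varepsilon\,(a(G)+w(G)).\tag{8}$$

First take any $\Theta\in\mathcal E_1$ and $G=K(\Theta)-K=O(r)$. Put $s_0=(1+\varepsilon)/(1-\varepsilon)\le s$. By (8) and (7),
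$$J(\Theta)-\hat J\ge(1-\varepsilon)a(G)-(1+\varepsilon)w(G)\ge-(1-\varepsilon)\psi(s_0)\ge-\frac{1+\varepsilon}{s}\psi(s).$$

Next take the output $\tilde\Delta$ and $G=-H^{-1}\tilde\Delta_B^\top PL=O(r)$. Since $a(G)-sw(G)\le m(\tilde\Delta)\le0$,
$$a(G)\le sw(G)\le2sw(G)-a(G)\le\psi(2s)\le4\psi(s).$$
So (8) gives
$$J(\tilde\Theta)-\hat J\le m(\tilde\Delta)+8\varepsilon\psi(s)\le-(1-9\varepsilon)\psi(s).$$
For $\varepsilon\le1/20$ we have $(1-9\varepsilon)(1+20\varepsilon)\ge1+\varepsilon$. Hence $J(\tilde\Theta)\le J(\Theta)$.

The algorithm needs additive accuracy $\varepsilon\psi(s)\ge\varepsilon w(0)\ge\varepsilon\|V\|^{-1/2}/O(1)$, which takes polynomially many bits. The running time follows from Lemma 8 and Theorem 16. ■

### 4.4. The third-order term

We now make the quadratic part of $J$ constant on a sphere, so that the cubic part decides the minimum. The cubic will be the form that Nesterov (2003) used to encode cliques.

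Let $n=72N^3$ and index coordinates modulo $n$. Give vertex $i$ the label $a_i=12N^3+2Ni^2+i$, and give edge $\{i,j\}$ the label $a_i+a_j$. Let $\mathcal I$ be the set of labels.

The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, hence $\{i,j\}$. Vertex labels lie in $(12N^3,15N^3]$ and edge labels in $(24N^3,30N^3]$. A sum of two labels that involves an edge label lies in $(36N^3,60N^3]$. So two labels add up to a label exactly when they belong to adjacent vertices.

Let $\tau=1/(8nN^2)$ and $\rho=1-\tau$, and define
$$\Phi(y)=\sum_{j,l=0}^{n-1}\rho^{2j}y_jy_ly_{j+l},\qquad \phi=\max\{\Phi(y):\|y\|=1,\ y\text{ supported on }\mathcal I\}.$$

**Lemma 12** *Let $\mu_k=\sqrt{\frac2{27}(1-1/k)}$. If the clique number is $k$, then $\phi\in[2\rho^{2n}\mu_k,\,2\mu_k]$. For $1\le k\le N$, these intervals are at least $2/(27N^2)$ apart.*

**Proof** On vectors supported on $\mathcal I$,
$$\Phi(y)=\sum_{\text{edges }\{i,j\}}(\rho^{2a_i}+\rho^{2a_j})\,y_{a_i}y_{a_j}y_{a_i+a_j}.$$
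The coefficients lie in $[2\rho^{2n},2]$, and we may take $y\ge0$. Replace them by one, and let the vertex coordinates have norm $t$. By Cauchy–Schwarz and Theorem 15, the maximum is $t^2\sqrt{1-t^2}\sqrt{(1-1/k)/2}$. Its maximum over $t$ is $\mu_k$.

Since $\rho^{4n}\ge1-1/(2N^2)$, we have $\rho^{4n}\mu_k^2-\mu_{k-1}^2\ge1/(27N^2)$. The separation follows because $\mu_k+\mu_{k-1}\le1$. ■

Let $U$ be the cyclic shift $Ue_j=e_{j+1}$. Let $P$ be diagonal, with entries $1$ on $\mathcal I$ and $\rho$ elsewhere. Define
$$L=\rho U,\quad \hat B=\tau e_0,\quad K=-\hat B^\top PL,\quad \hat A=L-\hat BK,\quad Q=P-L^\top PL-K^\top K,\quad R=1.$$
Then $Q\succeq(\rho\tau-\tau^2)I\succeq\tau I/2$. The definitions of $K$ and $Q$ say that $P$ solves the Riccati equation at $\hat\Theta$, with gain $K$ and stable closed loop $L$. So the notation agrees with Section 3.3, and
$$\Sigma=\sigma I,\qquad \sigma=1/(1-\rho^2),\qquad H=1+\rho\tau^2.$$
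Assumption A2 holds with $\kappa=2/\tau$, and $\|\hat A^{-1}\|\le2$. We use the ellipsoid (1) with $K_0=K$.

**Lemma 13** *Let $c_2=\sigma\rho^2/H$ and $c_3=2\sigma\rho^2\tau/(H^2(1-\rho^{2n}))$. Then $c_3\ge3N^2$ and, for all $r\le 2N^{-c}$,*
$$\min_{\mathcal D_r}J=\hat J-c_2r^2-c_3\phi\,r^3+O(r^4).\tag{9}$$

**Proof** The bound on $c_3$ follows from $2\sigma\tau\ge1$, $\rho^2/H^2\ge3/4$ and $1-\rho^{2n}\le1/(4N^2)$.

For $\|\delta\|\le r$, put $y=P\delta$, $g=L^\top y$ and
$$H_\delta=1+(\hat B+\delta)^\top P(\hat B+\delta)=H+2\tau y_0+O(r^2).$$
For the model $\Theta_\delta$ we have $E=\delta G$. Writing $G=-g^\top/H_\delta+v^\top$, Lemma 9 becomes
$$F=H_\delta\,v^\top\Sigma'v-g^\top\Sigma'g/H_\delta .$$
The optimal $v$ is $O(r)$. The first term is at least $\|v\|^2$, and the second differs from its value at $v=0$ by $O(r^2\|v\|)$. Setting $v=0$ therefore changes the minimum by $O(r^4)$.

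At $v=0$ the closed loop is $L+Y+O(r^2)$, where $Y=-\hat Bg^\top/H$. Hence
$$\Sigma'=\sigma I+\sigma\sum_{j\ge0}L^j(YL^\top+LY^\top)(L^j)^\top+O(r^2).$$
We have $g^\top L^j\hat B=\tau\rho^{j+1}y_{j+1}$ and $g^\top L^{j+1}g=\rho^{j+3}y^\top U^{j+1}y$. Therefore
$$g^\top\Sigma'g=\sigma\rho^2\|y\|^2-\frac{2\sigma\rho^2\tau}{H}\sum_{j\ge1}\rho^{2j}y_j\,y^\top U^jy+O(r^4).$$
Expanding $1/H_\delta$ supplies the term $j=0$ of this sum. Summing over periods of length $n$ gives
$$J(\Theta_\delta)-\hat J=-c_2\|P\delta\|^2+c_3\Phi(P\delta)+O(r^4).$$

Let $\delta_\perp$ be the part of $\delta$ outside $\mathcal I$. Since $\Phi$ is odd,
$$\|P\delta\|^2\le r^2-(1-\rho^2)\|\delta_\perp\|^2,\qquad \Phi(P\delta)\ge-\phi r^3-O(r^2\|\delta_\perp\|).$$
Minimizing over $\|\delta_\perp\|$ costs $O(r^4)$, which proves the lower bound in (9). For the upper bound, take $\delta=-ry^*$, where $y^*$ attains $\phi$. ■

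**Proof** [Proof of Theorem 3] On $\mathcal E_2$, the optimal gain is $K+O(r)$ and the closed loop is $L+O(r)$, whose norm is at most $1-\tau/2$. The controllability matrix of $(A+BK,B)$ is $\tau\operatorname{diag}(1,\rho,\dots,\rho^{n-1})+O(r)$, which is invertible. This proves (i).

Let $s=1+N^{-c}r$ and let $\tilde\Theta$ be $(s,r^3/20)$-optimistic. By Section 3.2,
$$\min_{\mathcal D_{sr}}J-O(r^7)\le J(\tilde\Theta)\le\min_{\mathcal D_r}J+r^3/20 .$$
By (9), the two minima differ by $O(N^{-c}r^3)$. So, for large $c$, evaluating $J(\tilde\Theta)$ gives $c_3\phi$ to within $1/10$. By Lemmas 12 and 13, the ranges of $c_3\phi$ for different clique numbers are at least $2/9$ apart. ■

Corollary 4 is proved in Appendix B.

### 4.5. Encoding a formula in eigenvalues

Consider a 3-CNF formula with $N$ variables, and let $k\in\mathbb C^N$. To variable $i$ attach the polynomials
$$(z+1)(z^2+k_i),\qquad (z+1)(z^2+1-k_i),\qquad z^3+(1+k_i)(z^2+z)+1+3k_i .$$
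To each clause attach $(z+1)(z^2+\ell(k)-1)$, where $\ell(k)$ is the sum of its three literals, written as $k_i$ or $1-k_i$. Call these monic cubics $p_1,\dots,p_q$. Their coefficients are affine in $k$.

**Lemma 14** *There is an absolute rational constant $\gamma\in(0,1/4]$ such that:*

*(i) if $k\in\{0,1\}^N$ satisfies the formula, all roots of all the $p_j$ have real part at most $0$;*

*(ii) if all roots have real part at most $2\gamma$, then rounding $k$ to $\{0,1\}^N$ satisfies the formula.*

**Proof** The third polynomial equals $(z+1)(z^2+1)$ at $k_i=0$ and $(z+2)(z^2+2)$ at $k_i=1$. The others equal $(z+1)(z^2+a)$ with $a\in\{0,1,2\}$. This proves (i).

If both roots of $z^2+a$ have real part at most $\theta$, then $|a|\le\operatorname{Re}a+2\theta^2$. Let $\mathcal X_\theta$ be the set of $k_i$ for which all roots of the three variable polynomials have real part at most $\theta$. On this set $|k_i|+|1-k_i|\le1+4\theta^2$. So the sets $\mathcal X_\theta$ are compact, and they decrease to $\mathcal X_0\subset[0,1]$ as $\theta\downarrow0$.

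On $\mathcal X_0$, the Routh–Hurwitz condition for the third polynomial gives $(1+k_i)^2\ge1+3k_i$. Hence $\mathcal X_0=\{0,1\}$. Fix $\gamma$ so that $\mathcal X_{2\gamma}$ lies within $1/6$ of $\{0,1\}$.

If the rounded assignment violated a clause, then $a=\ell(k)-1$ would have $\operatorname{Re}a\le-1/2$. This contradicts $\operatorname{Re}a\ge-(2\gamma)^2\ge-1/4$. ■

Write the companion matrix of $p_j$ as $\Gamma_j(k)=\Gamma_j(0)+e_3k^\top C_j$, where $C_j\in\mathbb Z^{N\times3}$. We place these matrices at well separated frequencies, so that a single input can serve all of them.

Split $\mathbb R^n=\mathbb R\times\mathbb R^{6q}\times\mathbb R^N$, and view the middle factor as $q$ copies of $\mathbb R^2\otimes\mathbb R^3$. Define
$$\Omega=(-1)\oplus\bigoplus_{j=1}^q\left[\begin{pmatrix}0&j\\-j&0\end{pmatrix}\otimes I_3\right]\oplus(-I_N),\qquad F_0=0\oplus\bigoplus_{j=1}^q\big[I_2\otimes(\Gamma_j(0)-\gamma I)\big]\oplus0 .$$
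Let $b\in\mathbb R^{6q}$ have blocks $e_1\otimes e_3$, and let $C\in\mathbb R^{N\times6q}$ have blocks $2e_1^\top\otimes C_j$.

The matrix $\Omega$ is normal, with eigenvalues $-1$ and $\pm\mathrm ij$. The columns of $2^{-1/2}(1,\pm\mathrm i)^\top\otimes I_3$, placed in copy $j$, form an orthonormal basis of the eigenspace of $\pm\mathrm ij$. In that basis, the compression of $F_0+(0\oplus bk^\top C\oplus0)$ to this eigenspace is $\Gamma_j(k)-\gamma I$.

For integers $\Lambda$ and $\omega$ to be chosen, set
$$T=\begin{pmatrix}1&0&0\\\Lambda b&I&0\\0&-\Lambda C&I\end{pmatrix},\qquad A=T^{-1}(\omega\Omega+F_0)T,\qquad r=N/\Lambda^2 .$$
Let $E$ be any complex matrix with $\|E\|\le Mr$, with blocks $E_{ij}$. The middle block column of $T^{-1}$ is $(0;I;\Lambda C)$. So the middle diagonal block of $TET^{-1}$ is
$$bk^\top C+\big(\Lambda bE_{12}+\Lambda E_{23}C+E_{22}\big),\qquad\text{where } k^\top=\Lambda^2E_{13}.\tag{10}$$
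Here $\|k\|\le MN$, and the bracket has norm at most $MN(\|b\|+\|C\|+1)/\Lambda$.

Let $\nu$ be a prescribed inverse power of $Mn$, and choose the parameters in this order.

1. Choose $\Lambda$ so that the bracket in (10) has norm at most $\nu/2$.
2. Let $f\ge1$ bound $\|F_0+TET^{-1}\|_F$ over all such $E$. This bound does not involve $\omega$.
3. Choose $\omega\ge8f^2/\nu$.

All three can be taken to be fixed powers of $Mn$. By Lemma 17, there is $Y$ with $\|Y\|\le1/2$ such that
$$(I+Y)^{-1}T(A+E)T^{-1}(I+Y)=G+W,\qquad\|W\|\le\nu,\tag{11}$$
where, in an orthonormal basis,
$$G=(-\omega I+F_-)\oplus\bigoplus_{j,\pm}\big((\pm\mathrm ij\omega-\gamma)I+\Gamma_j(k)\big),\qquad\|F_-\|\le f.$$

### 4.6. Putting Everything Together

**Proof** [Proof of Theorem 5] Suppose that rounding the vector $k$ of (10) does not satisfy the formula. By Lemma 14, $G$ has an eigenvalue with real part above $\gamma$. Put $\xi=\gamma/(8n)$. Some circle around this eigenvalue, of radius at most $\gamma/2$, stays at distance at least $\xi$ from the spectrum of $G$. Indeed, the excluded radii have total length at most $\gamma/4$.

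We bound the resolvent of $G$ on this circle, as in Henrici (1962). Let $h\ge1$ bound all $\|\Gamma_j(k)\|_F$ for $\|k\|\le MN$. It is polynomial in $Mn$ and does not depend on $\nu$. The Schur form shows that each $3\times3$ block has resolvent norm at most $\xi^{-1}+h\xi^{-2}+h^2\xi^{-3}\le3h^2/\xi^3$. The first block has resolvent norm at most $1/(\omega-f)\le1$.

Take $\nu<\xi^3/(3h^2)$. Then no eigenvalue of $G+tW$ meets the circle for $t\in[0,1]$, so $G+W$ has an eigenvalue inside it. Thus
$$A+E\ \text{ has an eigenvalue with real part above }\gamma/2.\tag{12}$$

Now let $k$ be a satisfying assignment. Take $E_{13}=k^\top/\Lambda^2$ and all other blocks zero, so that $\|E\|_F\le r$. The matrices $\Gamma_j(k)-\gamma I$ belong to a fixed list of four Hurwitz stable matrices. Hence there is a block diagonal $X$ with $I\preceq X\preceq c_0I$ and $XG+G^*X\preceq-2I$, where $c_0$ is absolute. If also $\nu\le1/(2c_0)$, then $G'=G+W$ satisfies
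$$XG'+G'^*X\preceq-I.\tag{13}$$
So $A+E$ is Hurwitz stable. This proves the Hurwitz case.

For the Schur case, use the matrix $\hat A=I+\tau A$ and the radius $\tau r$. Here $\tau$ is an inverse power of $Mn$, small enough that $2c_0\tau\|G'\|^2\le1$ for every satisfying assignment. By (12), $\hat A+\tau E$ has an eigenvalue of modulus above $1+\tau\gamma/2$ unless $k$ rounds to a satisfying assignment. For a satisfying assignment, (13) gives
$$(I+\tau G')^*X(I+\tau G')\preceq X-\tfrac\tau2I,\tag{14}$$
so $\hat A+\tau E$ is Schur stable. ■

**Proof** [Proof of Theorem 6] Take the center $(\hat A,0)$, the Frobenius ball of radius $\tau r$, and $Q=I$. Suppose the formula is satisfiable. Summing (14) along trajectories and undoing the similarity (11) gives
$$J(\hat A+\tau E,0)=\sum_{t\ge0}\|(\hat A+\tau E)^t\|_F^2\le\frac{2c_0n}{\tau}\big(3\|T\|\|T^{-1}\|\big)^2.$$
Let $J_0$ be a power of $Mn$ above this bound. It does not depend on $R$. This proves (i).

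Let $(A',B')\in\mathcal E_M$ have finite cost, and compute $k$ from $E=(A'-\hat A)/\tau$. Suppose that $k$ does not round to a satisfying assignment. Then $v^*A'=\lambda v^*$ for a unit vector $v$ and some $\lambda$ with $|\lambda|^2-1>\tau\gamma$. The optimal noiseless trajectory from $x_0$ tends to zero, so
$$v^*x_0=-\sum_{t\ge0}\lambda^{-t-1}v^*B'u_t.$$
By Cauchy–Schwarz,
$$|v^*x_0|^2\le\frac{\|B'\|^2}{|\lambda|^2-1}\sum_{t\ge0}u_t^2\le\frac{(M\tau r)^2}{\tau\gamma R}\,x_0^\top P(A',B')x_0 .$$
Summing over an orthonormal basis gives $J(A',B')\ge\tau\gamma R/(M\tau r)^2$. Choose $R$ to be a power of $Mn$ for which this exceeds $MJ_0$. This proves (ii). ■

## Appendix A. Tools from Optimization and Perturbation Theory

**Theorem 15 (Motzkin and Straus, 1965)** *For a graph with clique number $k$, the maximum of $\sum_{\text{edges }\{i,j\}}x_ix_j$ over the probability simplex is $(1-1/k)/2$.*

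**Theorem 16 (see Bienstock, 2016)** *Given a rational quadratic function, a rational nondegenerate ellipsoid and $\eta\in(0,1)$, one can find a point of the ellipsoid whose value is within $\eta$ of the minimum. The time needed is polynomial in the input length and $\log(1/\eta)$.*

The cited algorithm returns a nearly feasible point. Running it at higher precision and shrinking its output slightly toward the center gives the form above.

The next lemma is a quantitative form of first-order perturbation theory (Kato, 1966).

**Lemma 17** *Let $\Omega$ be normal, with distinct eigenvalues at least one apart. Let $\bar F=\sum_\Pi\Pi F\Pi$, where $\Pi$ runs over its spectral projections. If $\|F\|_F\le f\le\omega/2$, then some $Y$ with $\|Y\|\le1/2$ satisfies*
$$\big\|(I+Y)^{-1}(\omega\Omega+F)(I+Y)-\omega\Omega-\bar F\big\|\le4f^2/\omega .$$

**Proof** Work in an orthonormal basis in which $\Omega=\operatorname{diag}(\lambda_i)$. Put $Y_{ij}=F_{ij}/(\omega(\lambda_j-\lambda_i))$ if $\lambda_i\ne\lambda_j$, and $Y_{ij}=0$ otherwise. Then $\|Y\|_F\le f/\omega$ and $\omega(\Omega Y-Y\Omega)=\bar F-F$. Therefore
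$$(\omega\Omega+F)(I+Y)-(I+Y)(\omega\Omega+\bar F)=FY-Y\bar F.$$
The right side has norm at most $2f^2/\omega$, and $\|(I+Y)^{-1}\|\le2$. ■

## Appendix B. Proof of Corollary 4

Use the construction of Section 4.4 with $r=N^{-c}$, and let its center $\hat\Theta$ be the true system. Let $\mathcal S$ be the Frobenius ball around $\hat\Theta$ with squared radius $r^2(1+\|K\|^2)$. It contains $\mathcal D_r$, and it satisfies A1 by the argument for Theorem 3(i).

Simulate $t=\lceil r^{-9}\rceil$ steps of $x_{s+1}=Lx_s+w_{s+1}$ from $x_0=0$. Put $z_s=(x_s;Kx_s)$ and $V_t=I+\sum_{s<t}z_sz_s^\top$. Take regularization $1$, confidence parameter $1/10$ and norm bound $n$. The confidence set is then
$$\mathcal C_t=\{\Theta:\|\Theta-\Theta_t^{\rm ls}\|_{V_t}^2\le\beta_t\},\qquad \beta_t=\Big(n\sqrt{2\log(10\det(V_t)^{1/2})}+n\Big)^2,$$
where $\Theta_t^{\rm ls}$ is the ridge estimate. The states are bounded by $\sqrt n/\tau$, so $\beta_t=O(\log t)$.

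We first show that $\mathcal C_t$ contains $\mathcal D_r$. Every $\Theta\in\mathcal D_r$ has $\Theta z_s=Lx_s$, and hence
$$\|\Theta_t^{\rm ls}-\Theta\|_{V_t}\le\Big\|\sum_{s<t}w_{s+1}z_s^\top\Big\|_{V_t^{-1}}+\|\Theta\|_F .$$
Apply the self-normalized inequality (Abbasi-Yadkori and Szepesvári, 2011, Theorem 16) to each of the $n$ rows. With probability at least $9/10$, the square of the first term is at most
$$2n\log\big(10n\det(V_t)^{1/2}\big)\le2n^2\log\big(10\det(V_t)^{1/2}\big).$$
Since $\|\Theta\|_F\le n$, on this event $\mathcal D_r\subset\mathcal C_t$.

We next show that $\mathcal C_t$ is thin. We have
$$\sum_{s=1}^{t-1}x_sx_s^\top\succeq\sum_{s=1}^{t-1}\big(w_sw_s^\top+Lx_{s-1}w_s^\top+w_sx_{s-1}^\top L^\top\big).$$
The right side is $(t-1)I$ plus a martingale with $O(1)$ increments. By Chebyshev's inequality, for large $c$ it dominates $tI/2$ with probability at least $9/10$.

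On both events, every $\hat\Theta+\Delta\in\mathcal C_t$ satisfies
$$\|\Delta_A+\Delta_BK\|_F^2\le8\beta_t/t\le r^8.$$
If this model also lies in $\mathcal S$, then $\|\Delta_B\|\le r+r^4$. So $\mathcal C_t\cap\mathcal S$ contains $\mathcal D_r$ and lies within $O(r^4)$ of it.

Since $1/\sqrt t\le r^4$, a successful run of the assumed algorithm returns a model of cost $\min_{\mathcal D_r}J+O(r^4)$. By Lemmas 12 and 13, this determines the clique number. The whole procedure runs in polynomial time and succeeds with probability at least $7/10$. ■
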